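# Pool the Crowd, Pay per Expert: The Sample Complexity of Reaching the Pareto Front by Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline imitation in a multi-objective Markov decision process (MOMDP) when each of $L$ Pareto-optimal experts supplies only $m$ state-action pairs. Existing guarantees need $m$ to grow with the number of states where the experts disagree. The existing lower bound covers only learners that must imitate a designated expert. We remove both restrictions.

For a fixed discount, $d$ objectives and a large enough crowd, the distance to the Pareto front can be made $\widetilde O\big(d^4/(m\min\{m,\log L\})\big)$, with no assumption of agreement or concentrability. Our main result is a lower bound for every $d\ge3$ that matches this dependence on $m$ and $L$, up to logarithms and a factor $\min\{m,\log L\}^{O(1/d)}$. It holds for all algorithms, even if the dynamics are known and any single Pareto-optimal policy is an acceptable output.

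Thus a polynomially large crowd must supply $\widetilde\Theta(1/\varepsilon)$ samples per expert to reach accuracy $\varepsilon$, whatever the number of states. An unlimited crowd needs only $\widetilde O(d^2/\sqrt\varepsilon)$, and the exponent $1/2$ is the best that holds for all $d$.

## 1 Introduction

Large demonstration datasets often come from many contributors. Each supplies a little data and weighs the objectives of the task differently. Sheebaelhamd, Viano, Cevher and Vernade [1] model the contributors as Pareto-optimal policies of an MOMDP and ask whether their data can be combined to reach the Pareto front efficiently. They show that cloning the merged data can give a dominated policy at any sample size. Cloning each expert separately needs every dataset to grow with the state space.

Their algorithm, MA-BC, shares data at states where no conflict is seen. Its guarantee asks each expert for order $K/\varepsilon$ samples, where $K$ counts the states at which some two experts disagree. In a large crowd, $K$ can be the entire state space, and the benefit disappears.

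Their lower bound does not settle this regime, since it uses two experts and ties each output to one of them. A learner who accepts *any* Pareto-optimal policy could hope for much more. In metalearning of halfspaces, for example, a number of samples per task independent of $\varepsilon$ suffices [2]. This leads to the question:

> *When the experts are many and need not agree anywhere, how much data must each supply before one policy near the Pareto front can be learned?*

The table gives our answer for a fixed discount. Tildes hide logarithmic factors.

| Setting | Sufficient per expert | Necessary per expert |
|---|---|---|
| Outputs tied to experts [1] | $O(K/\varepsilon)$ | $\Omega(K/\varepsilon)$ with two experts |
| Polynomially many experts, fixed $d\ge3$ | $\widetilde O(1/\varepsilon)$ | $\widetilde\Omega(1/\varepsilon)$ |
| Unlimited experts, fixed $d\ge4$ | $\widetilde O(\varepsilon^{-1/2})$ | $\widetilde\Omega(\varepsilon^{-1/2+1/(2d-4)})$ |
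| Unlimited experts, $d\asymp\log(1/\varepsilon)$ | $\widetilde O(\varepsilon^{-1/2})$ | $\widetilde\Omega(\varepsilon^{-1/2})$ |

**Contributions and outline.** Section 2 states the problem, using the sampling model of [1]. Section 3 introduces Crowd Moment Matching, whose per-expert requirement depends on the number of objectives instead of the number of states (Theorem 3.1). It then gives the lower bound (Theorem 3.2). The hard instances encode the pigeonhole principle in crowds of deterministic, exactly Pareto-optimal experts that the data cannot distinguish. Appendix A discusses earlier work and the ideas we borrow. Appendix B contains the proofs.

## 2 Preliminaries

Throughout, $C,c>0$ are absolute constants that may change between occurrences, $\log$ has base two, and $t_+=\max\{t,0\}$.

### 2.1 Multi-Objective Markov Decision Processes

**Setup.** An MOMDP has finite state and action spaces $\mathcal X,\mathcal A$, a transition kernel $P$, a discount $\gamma\in[0,1)$, an initial distribution $\nu_0$, and a reward $r:\mathcal Z\to[0,1]^d$, where $\mathcal Z=\mathcal X\times\mathcal A$. A stationary policy $\pi$ has occupancy measure and return
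$$\mu^\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi[X_t=x,A_t=a],\qquad J(\pi)=\frac{\langle\mu^\pi,r\rangle}{1-\gamma}.$$
The set $\mathbb J\subset\mathbb R^d$ of returns is a convex polytope. A *PF-policy* is a policy whose return is not dominated in $\mathbb J$.

**Solution concept.** For a weight vector $w$ in the simplex $\Delta_d$, let $\mathrm{Reg}_w(\pi)=\max_{\pi'}w^\top J(\pi')-w^\top J(\pi)$. The *Pareto gap* is
$$\mathrm{Gap}(\pi)=\max_{\pi'}\min_{i\in[d]}\big(J_i(\pi')-J_i(\pi)\big)=\min_{w\in\Delta_d}\mathrm{Reg}_w(\pi),$$
where the equality is the minimax theorem. PF-policies have gap zero.

We evaluate a learner by $\mathbb E\,\mathrm{Gap}(\hat\pi)$. The $\varepsilon$-PF criterion of [1] instead takes the gap of the expected return, $\min_w\mathbb E\,\mathrm{Reg}_w(\hat\pi)$. That quantity is at least as large, so our lower bound applies to it too. Our upper bound concerns the gap of the policy actually returned.

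**Structural properties.** Let $V_w^\star,Q_w^\star$ be the optimal value functions for the reward $w^\top r$, and put $g_w=(1-\gamma)(V_w^\star-Q_w^\star)\in[0,1]^{\mathcal Z}$. The performance difference identity gives
$$(1-\gamma)^2\,\mathrm{Reg}_w(\pi)=\langle\mu^\pi,g_w\rangle.\tag{1}$$
The right side is the mean of a bounded function of one sample. The left side is an affine function of the $d$ numbers $J(\pi)$. Our upper bound uses both descriptions.

### 2.2 Imitation Learning from a Crowd

There are $L\ge2$ experts $\pi_1,\dots,\pi_L$. The learner receives independent datasets $\mathcal D_1,\dots,\mathcal D_L$, where $\mathcal D_\ell$ consists of $m\ge2$ independent draws from $\mu^{\pi_\ell}$. It knows $d$, but not $P$, $\nu_0$ or $r$. The crowd size enters both of our bounds through
$$n:=\min\{m,\lceil\log(2L)\rceil\}.$$

We also measure how well a list of policies covers the crowd. Define
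$$\mathrm{Loss}(\hat\pi_1,\dots,\hat\pi_L)=\min_\sigma\frac1L\sum_{\ell=1}^L\ \max_{w\in\Delta_d}\Big(\sqrt{\mathrm{Reg}_w(\hat\pi_{\sigma(\ell)})}-\sqrt{\mathrm{Reg}_w(\pi_\ell)}\Big)^2,$$
where $\sigma$ ranges over permutations of $[L]$.

If $\pi_\ell$ is a PF-policy, it has zero regret for some $w_\ell$. The loss then bounds the average of $\mathrm{Reg}_{w_\ell}(\hat\pi_{\sigma(\ell)})$, so it also bounds the average Pareto gap of the outputs. The learner is not asked to identify $\sigma$.

## 3 Crowd Moment Matching

The algorithm estimates crowd averages of polynomials in the occupancy measure. It then fits a synthetic crowd with the same averages.

Let $b$ be the largest positive integer with $256\,d\,b^22^b\le\sqrt{mn}$. If there is none, the algorithm returns arbitrary policies. Otherwise set
$$\eta=2^{-b},\qquad q=2db,\qquad D=16b/\eta,\qquad G=10^q\,qD^2/\eta^2,$$
so that $qD\le\sqrt{mn}/8$. The following polynomials act as a randomized rounding of $\sqrt t$.

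**Lemma 3.1.** *There are polynomials $\chi_0,\dots,\chi_{1/\eta}$ of degree at most $D$ with the following properties for $t\in[0,1]$.*

1. *The numbers $\chi_k(t)$ are nonnegative, sum to one, and satisfy $\sum_{k:\,|k\eta-\sqrt t|>\eta}\chi_k(t)\le8\eta^4$.*
2. *If $m'\ge2D$, then $\chi_k(t)$ has an unbiased estimator from a $\mathrm{Binomial}(m',t)$ observation, with absolute value at most $4e^{2D^2/m'}$.*

Let $\mathcal T$ be the following finite family of *tests*, which are functions of $\mu\in\Delta_{\mathcal Z}$:

- all products of at most $q$ factors $\chi_k(\langle\mu,g\rangle)$, where each factor has its own $k$ and its own $g\in\{0,1/G,\dots,1\}^{\mathcal Z}$;
- all monomials of degree at most $qD$ in the entries of $\mu$.

Each test $\Phi$ has an unbiased estimator $\hat\Phi$ from one dataset. For a product, give each factor a separate batch of $m'=\lfloor m/q\rfloor$ samples. For each sample $z$ in the batch, toss a coin of bias $g(z)$. Apply Lemma 3.1 to the number of heads, take the expectation over the tosses, and multiply across factors. For a monomial, use the indicator that the first samples equal the corresponding pairs.

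> **Algorithm 1: Crowd Moment Matching**
>
> 1. **Input:** $\mathcal D_1,\dots,\mathcal D_L$.
> 2. Choose $\hat\mu_1,\dots,\hat\mu_L\in\Delta_{\mathcal Z}$ to minimize
> $$\max_{\Phi\in\mathcal T}\Big|\frac1L\sum_\ell\Phi(\hat\mu_\ell)-\frac1L\sum_\ell\hat\Phi(\mathcal D_\ell)\Big|.$$
> 3. **Output:** $\hat\pi_\ell(a\mid x)\propto\hat\mu_\ell(x,a)$, with arbitrary actions at states of zero mass.

**The rationale behind the design.** By (1), the polynomials $\chi_k(\langle\mu,g_w\rangle)$ place the return in a thin slab. Since $\mathbb J$ has dimension at most $d$, only $q$ adaptively chosen slabs are needed to locate the return. The learner does not know the functions $g_w$, so it matches all candidates. The size of $\mathcal Z$ then affects only the number of experts needed.

**Theorem 3.1.** *Consider any MOMDP and any experts, deterministic or stochastic. If $L\ge\big(m^d|\mathcal X||\mathcal A|/(1-\gamma)\big)^C$, then Algorithm 1 satisfies*
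$$\mathbb E\,\mathrm{Loss}\le C\,\frac{d^4\log^4m}{(1-\gamma)^2\,m\,n}.$$
*If $L$ exceeds a threshold depending only on $m,d,\gamma,|\mathcal X|,|\mathcal A|$, then*
$$\mathbb E\,\mathrm{Loss}\le C\,\frac{d^4\log^4m}{(1-\gamma)\,m^2}.$$
*When the experts are PF-policies, the same bounds hold for the expected Pareto gap of a uniformly chosen output.*

**Is the per-expert cost necessary?** Theorem 3.1 covers the whole crowd. Finding one PF-policy looks easier, because the learner may focus on whichever experts are easiest to recognize. Our main theorem shows that this freedom buys little. Put
$$\beta_3=6,\qquad\beta_d=\frac2{d-3}\quad\text{for }d\ge4.$$

**Theorem 3.2.** *Fix $d\ge3$, $\gamma\in[1/2,1)$ and $m,L\ge2$. There are dynamics $(P,\nu_0)$, with $O(n^2\log^3n)$ states and $O(n\log n)$ actions, such that the following holds. For every algorithm that knows these dynamics and outputs one policy $\hat\pi$, there are a $d$-objective reward and $L$ deterministic PF-experts for which*
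$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac{c}{(1-\gamma)\,m\,n^{1+\beta_d}\log^4n}.$$

Inverting the two bounds gives the per-expert sample complexity.

**Corollary 3.3.** *Let $\gamma\ge1/2$, and require expected Pareto gap at most $\varepsilon$ in every MOMDP.*

1. *Fix $d\ge3$ and $\gamma$. With a number of experts polynomial in $|\mathcal X||\mathcal A|/\varepsilon$, the necessary and sufficient number of samples per expert is $\widetilde\Theta(1/\varepsilon)$.*
2. *Put $\bar\varepsilon=(1-\gamma)\varepsilon$. With no limit on the number of experts, $\widetilde O(d^2\bar\varepsilon^{-1/2})$ samples per expert suffice and $\widetilde\Omega(\bar\varepsilon^{-1/(2+\beta_d)})$ are necessary. These agree up to logarithms when $d\asymp\log(1/\bar\varepsilon)$.*

For necessity in part 1, pad the hard instance to $\lceil1/\varepsilon\rceil$ states and actions, so that $n=O(\log(1/\varepsilon))$. For necessity in part 2, use $n\le m$.

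> **Takeaway.** With three or more objectives, no fixed number of samples per expert allows convergence to the Pareto front, however large the crowd. Using $\varepsilon^{-1+\delta}$ samples per expert, for a fixed $\delta>0$, requires $\exp(\varepsilon^{-\Omega(1)})$ experts.

## 4 Conclusions

A large crowd removes the dependence of each expert's sample size on the state space, on agreement and on concentrability. It does not remove the dependence on accuracy.

Several questions remain open:

- For fixed $d\ge3$ and unlimited $L$, we place the exponent of $1/m$ in $[2,2+\beta_d]$ but do not determine it. The lower bound does not cover $d=2$.
- For polynomial $L$, the two bounds differ by a factor $1/(1-\gamma)$.
- Algorithm 1 is a statistical procedure. We give no efficient implementation, and the crowd it requires is exponential in $d$.
- Theorem 3.1 extends to trajectory data by keeping one pair, at a geometric time, from each trajectory. The proof of Theorem 3.2 is specific to state-action samples.

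## A Related Work

**Imitation from several experts.** The problem and sampling model come from [1], which builds on the single-expert rates of [3]. Multi-task imitation has been analyzed under a shared policy representation [4], and multi-task inverse reinforcement learning under low-rank rewards [5]. Theorem 3.1 assumes no representation of the policies.

**Few samples per task.** For halfspaces over a shared $k$-dimensional linear representation, $k+2$ samples per task suffice at every accuracy [2]. The reason is that inconsistent data have small certificates. Theorem 3.2 shows that the analogous conclusion fails for MOMDPs, even those that reset every two steps.

**Learning populations.** The distribution of the biases of $L$ coins, each tossed $m$ times, can be learned to earth mover's error $\max\{1/m,1/\sqrt{m\log L}\}$ when $L$ is large enough [6, 7, 8]. Our upper bound follows their moment-matching approach, and our rate is the square of theirs. Lemma 3.1(2) is a version of [8, Lemma 4.4] without its polynomial prefactor.

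The multivariate result of [6] needs the distributions to lie in a low-dimensional subspace, which occupancy measures of PF-policies need not do. Population lower bounds do not imply Theorem 3.2, because two indistinguishable crowds may share a PF-policy.

**Polynomial tools.** The square-root distance in our loss is a form of Dubiner's metric [9]. Dai and Prymak [10] construct polynomials localized in this metric using volume arguments. Lemma B.1 is in that spirit and gives the product form that our estimator needs.

In the lower bound, interpolation at square nodes follows [11]. Deleting and then repairing a low-probability tail follows [12]. That low-degree reasoning cannot refute the pigeonhole principle is familiar from proof complexity [13]. The new step is to realize these effects with exactly Pareto-optimal experts, whose visitation frequencies are constrained by the dynamics.

## B Omitted Proofs

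We use two classical facts [14] about a real polynomial $\chi$ of degree at most $D$ with $|\chi|\le1$ on $[0,1]$. Markov's inequality gives $|\chi'|\le2D^2$ on $[0,1]$. Bernstein's growth inequality gives $|\chi(t)|\le\max_\pm|\sqrt{1-t}\pm\mathrm i\sqrt t|^{2D}$ for all $t\in\mathbb C$.

### B.1 Proof of Lemma 3.1

**Part 1.** Put $B=16/\eta$. Let $\xi\in[-\pi/2,\pi/2]$ have density proportional to $(\sin(B\xi)/(B\sin\xi))^{2b}$. Define $\chi_k(\sin^2\varphi)$ as the probability that $|\sin(\varphi+\xi)|$ rounds to $k\eta$ on the grid $\eta\mathbb Z$.

As a function of $\varphi$, this is an even, $\pi$-periodic trigonometric polynomial of degree at most $bB=D$ in $2\varphi$. It is therefore a polynomial of degree at most $D$ in $\sin^2\varphi$. Nonnegativity and summation to one are immediate.

If $|\xi|\le\eta/2$, the rounded value is within $\eta$ of $|\sin\varphi|$. The unnormalized density is at least $0.8^{2b}$ on $|\xi|\le1/B$, and at most $(\pi/(2B|\xi|))^{2b}$ everywhere. Hence
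$$\mathbb P[|\xi|>\eta/2]\le\frac{\eta(\pi/16)^{2b}}{(\eta/8)\,0.8^{2b}}\le8\cdot16^{-b}=8\eta^4.$$

**Part 2.** Write $\chi_k(t)=\sum_jc_j\binom{m'}jt^j(1-t)^{m'-j}$. Returning $c_j$ on observing $j$ is unbiased, and $|c_0|,|c_{m'}|\le1$. For $0<j<m'$, put
$$s=j/m',\qquad u=1-s+se^{\mathrm i\varphi},\qquad y=2\sqrt{s(1-s)}\,|\sin(\varphi/2)|.$$
Then $|u|^2=1-y^2$. Also, $c_j\binom{m'}js^j(1-s)^{m'-j}$ is the $j$th Fourier coefficient of $u^{m'}\chi_k(se^{\mathrm i\varphi}/u)$. By the growth inequality, this function has modulus at most
$$(1-y^2)^{(m'-D)/2}(1+y)^D\le e^{Dy-m'y^2/4}\le e^{2D^2/m'}e^{-m'y^2/8}.$$
On $[-\pi,\pi]$ we have $y^2\ge4s(1-s)\varphi^2/\pi^2$. So the Fourier coefficient has modulus at most $e^{2D^2/m'}\sqrt{\pi/(2m's(1-s))}$. The standard estimate $\binom{m'}js^j(1-s)^{m'-j}\ge(8m's(1-s))^{-1/2}$ now gives $|c_j|\le\sqrt{4\pi}\,e^{2D^2/m'}$. ∎

### B.2 Proof of Theorem 3.1

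**Lemma B.1 (From moments to a matching).** *Let $\mathcal F$ be a family of affine maps $\mathbb J\to[0,1]$, and let $\varrho(J,J')=\sup_{f\in\mathcal F}|\sqrt{f(J)}-\sqrt{f(J')}|$. Take two lists $(J_\ell),(J'_\ell)$ of $L$ points in $\mathbb J$. Suppose that, for every product of at most $q$ factors $\chi_k\circ f$, the two list averages differ by at most $\alpha'$. Then some permutation $\sigma$ satisfies*
$$\frac1L\sum_\ell\varrho(J_\ell,J'_{\sigma(\ell)})^2\le264\,d^2\eta^2+2\cdot10^q\alpha'.$$

*Proof.* We may assume $\mathbb J$ is not a point. Measure volume in its affine hull, normalized so that $\mathbb J$ has volume one.

Build a tree of convex sets with root $\mathbb J$. A node is *thin* if its volume is below $2^{-q}=\eta^{2d}$. It is *final* if it is not thin and has $\varrho$-diameter at most $16d\eta$. At any other node $U$, choose $f\in\mathcal F$ such that the range $[u,v]$ of $\sqrt f$ on $U$ has $v-u>16d\eta$. The children of $U$ are
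$$U_k=\{J\in U:|\sqrt{f(J)}-k\eta|\le2\eta\},\qquad0\le k\le1/\eta.$$

The range of $f$ has length at least $16d\eta v$ on $U$ and at most $8\eta v$ on $U_k$. A slab of relative width $t$ contains at most a fraction $dt$ of a convex body of dimension at most $d$. Indeed, each cross-section is the common base of two cones in the body whose heights sum to the full width. Thus every child has at most half its parent's volume, and nodes that are not thin have depth at most $q$.

Each point of a node lies in at most five children. The volumes at depth $i$ therefore sum to at most $5^i$. It follows that there are at most $2^q\sum_{i\le q}5^i\le2\cdot10^q$ final nodes.

Given $J$, walk from the root by choosing child $k$ with probability $\chi_k(f(J))$. Return the final node reached, or $\bot$ on reaching a thin node. The probability of each final node is a product of the kind in the statement.

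Call a step *accurate* if $|\sqrt{f(J)}-k\eta|\le\eta$. A node reached by accurate steps contains $(1-\eta^2)J+\eta^2\mathbb J$, because on that set every $\sqrt f$ is within $\eta$ of its value at $J$. Such a node is not thin. At depth $q$ it must be final, since otherwise an accurate step would give a child of depth $q+1$ that is not thin. By Lemma 3.1, the walk returns a final node containing $J$ with probability at least $1-8q\eta^4$.

Run this walk from a uniformly chosen point of each list. The two outcome distributions have total variation distance at most $2\cdot10^q\alpha'$, and we couple them maximally. Except with probability $2\cdot10^q\alpha'+16q\eta^4$, both points lie in one final node.

Since $\varrho\le1$ and $16q\eta^4\le8d\eta^2$, this coupling of the uniform indices satisfies the claimed bound in expectation. By Birkhoff's theorem it is a mixture of permutations, and one of them satisfies the bound. ∎

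*Proof of Theorem 3.1.* The loss never exceeds $1/(1-\gamma)$, which settles the case where $b$ does not exist. Otherwise $b\le\log m$, and maximality of $b$ gives
$$d^2\eta^2\le C\,d^4\log^4m/(mn).\tag{2}$$

**Step 1: the tests are estimated accurately.** Let
$$\alpha=\max_{\Phi\in\mathcal T}\Big|\frac1L\sum_\ell\big(\hat\Phi(\mathcal D_\ell)-\Phi(\mu^{\pi_\ell})\big)\Big|.$$
We have $m'\ge m/(2q)\ge2D$. By Lemma 3.1, every estimator is bounded in absolute value by
$$4^qe^{4q^2D^2/m}\le4^qe^{n/16}\le2\cdot4^qL^{1/4}.$$
Also $D,G,1/\eta\le e^{Cq}$, so $\log|\mathcal T|\le e^{Cq}|\mathcal Z|$. Hoeffding's maximal inequality gives
$$\mathbb E\alpha\le e^{Cq}|\mathcal Z|L^{-1/4}.\tag{3}$$
The true occupancies are feasible in Algorithm 1. Hence the lists $(\hat\mu_\ell)$ and $(\mu^{\pi_\ell})$ have averages within $2\alpha$ on every test.

**Step 2: the fitted measures are nearly occupancies.** Define
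$$h_x(x',a)=\mathbf 1[x'=x]-(1-\gamma)\nu_0(x)-\gamma P(x\mid x',a).$$
Every occupancy measure satisfies $\langle\mu,h_x\rangle=0$. Since $\mathcal T$ contains the quadratic monomials,
$$\frac1L\sum_\ell\langle\hat\mu_\ell,h_x\rangle^2\le2\alpha\|h_x\|_1^2.$$
The state marginals of $\hat\mu_\ell$ and $\mu^{\hat\pi_\ell}$ differ by $(I-\gamma P_{\hat\pi_\ell}^\top)^{-1}(\langle\hat\mu_\ell,h_x\rangle)_x$, where $P_{\hat\pi_\ell}$ is the state transition matrix of $\hat\pi_\ell$. The two measures have the same conditional action distributions. Using Cauchy–Schwarz and $\sum_x\|h_x\|_1\le2|\mathcal Z|$, we obtain
$$\frac1L\sum_\ell\|\hat\mu_\ell-\mu^{\hat\pi_\ell}\|_1\le\frac{2|\mathcal Z|\sqrt{2\alpha}}{1-\gamma}.\tag{4}$$

**Step 3: matching the crowds.** Apply Lemma B.1 to the returns of the experts and of the outputs, with $\mathcal F=\{(1-\gamma)^2\mathrm{Reg}_w:w\in\Delta_d\}$. By (1), each product in the lemma becomes a test once every $g_w$ is rounded to the grid. Markov's inequality and (4) allow
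$$\alpha'=2\alpha+\frac{4qD^2}G+\frac{4qD^2|\mathcal Z|\sqrt{2\alpha}}{1-\gamma}.$$
By the choice of $G$,
$$(1-\gamma)^2\,\mathrm{Loss}\le272\,d^2\eta^2+e^{Cq}\Big(\alpha+\frac{|\mathcal Z|\sqrt\alpha}{1-\gamma}\Big).$$
Now $e^q\le m^{3d}$ and $\eta\ge1/m$. By (3) and the assumption on $L$, the last term has expectation at most $\eta^2$. Together with (2), this proves the first claim.

**Step 4: very large crowds.** For large $L$ we have $n=m$. Use instead $\mathcal F=\{(1-\gamma)\mathrm{Reg}_w\}$, which still maps $\mathbb J$ into $[0,1]$. By (1), each product in Lemma B.1 is a polynomial of degree at most $qD$ in $\mu$. Its coefficients are bounded in terms of $m,d,\gamma,|\mathcal Z|$.

The monomial tests and (4) therefore give $\alpha'\le C'(\alpha+\sqrt\alpha)$, where $C'$ depends only on these parameters. By (3), $\mathbb E\alpha'\to0$ as $L\to\infty$, uniformly over MOMDPs and experts. Lemma B.1 and (2) prove the second claim. ∎

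### B.3 Proof of Theorem 3.2

**Proof intuition.** A policy assigns some of $M$ pigeons to $M/2$ holes. One family of rewards penalizes leaving a specified pigeon unplaced. Another penalizes collisions in a specified hole. No policy is safe against both families, so it suffices to make their crowds indistinguishable.

A pigeon is placed by a decision at one of $n+1$ *gate* states. An expert can visit these gates more often, at no cost in utility, by spending $s$ tokens. Gate $j$ is then visited with probability proportional to $1+s/y_j$. At the fictitious value $s=-y_j$, its decision is invisible. Extrapolating to and from these $n+1$ values hides, from all polynomials of degree $n$, whether the pigeon is placed.

**Configurations.** Set $\zeta=1/128$, $\vartheta=1/\log n$ and $\Gamma=\lceil169/\vartheta^2\rceil$. Let
$$y_0=\zeta,\qquad y_j=j^{2+\vartheta}\quad(1\le j\le n),$$
so that $j^2\le y_j\le2j^2$ for $j\ge1$.

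A pigeon has a configuration in $\Omega=\{\circ\}\cup\{0,\dots,n\}^2$, with statistics $s,o_0,\dots,o_n$:

- In the *unplaced* configuration $\circ$, all statistics are zero.
- In the *placed* configuration $(j,k)$, we have $s=\Gamma k^2$ and $o_j=1+s/y_j$. The other $o_{j'}$ are zero.

A function on $\Omega$ or $\Omega^M$ has *degree at most $n$* if it is a polynomial of that total degree in the statistics. Two signed measures are *equivalent* if they give the same integral to all such functions.

**Lemma B.2 (Hiding one pigeon).** *The point mass at $\circ$ is equivalent to a signed measure $\psi$ on placed configurations such that $\psi(0,0)>0$ and*
$$\sum_{(j,k)\ne(0,0)}|\psi(j,k)|\,e^{k^2/(2n)}\le15\zeta.$$

*Proof.* Let $\Phi(s,o)$ be a polynomial of degree at most $n$. Put $\Phi_\circ(s)=\Phi(s,0)$ and $\Phi_j(s)=\Phi(s,(1+s/y_j)\mathbf e_j)$. These have degree at most $n$, and $\Phi_\circ(-y_j)=\Phi_j(-y_j)$. Two applications of Lagrange interpolation give
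$$\Phi_\circ(0)=\sum_{j=0}^n\lambda_j\Phi_j(-y_j)=\sum_{j,k=0}^n\lambda_j\ell_{jk}\,\Phi_j(\Gamma k^2).$$
Here $t_j=\sqrt{y_j/\Gamma}$ and, with products over $0\le i\le n$,
$$\lambda_j=\prod_{i\ne j}\frac{y_i}{y_i-y_j},\qquad\ell_{jk}=\prod_{i\ne k}\frac{i^2+t_j^2}{i^2-k^2}.$$
Take $\psi(j,k)=\lambda_j\ell_{jk}$. It remains to bound these weights. For $1\le k\le n$,
$$\prod_{1\le i\le n,\ i\ne k}\frac{i^2}{|i^2-k^2|}=\frac{2(n!)^2}{(n+k)!\,(n-k)!}\le2\Big(1-\frac k{2n}\Big)^k\le2e^{-k^2/(2n)}.\tag{5}$$

First, $0<\lambda_0\le(1-2\zeta)^{-1}\le2$. For $i,j\ge1$, we have $|1-(j/i)^{2+\vartheta}|\ge|1-(j/i)^2|$. When $i<j$, the right side may be multiplied by $(j/i)^\vartheta$. The arithmetic–geometric mean inequality gives $\prod_{1\le i<j}(i/j)\le2^{1-j}$. With (5), this yields
$$|\lambda_j|\le\frac{\zeta}{y_j-\zeta}\cdot2\cdot2^{(1-j)\vartheta}\le8\zeta\,j^{-2}\,2^{-j\vartheta}\qquad(j\ge1).$$

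Next, $\prod_{i\ge1}(1+t^2/i^2)=\sinh(\pi t)/(\pi t)\le e^{\pi t}$. Thus $0<\ell_{j0}\le e^{\pi t_j}$, and (5) gives
$$\sum_{k\ge1}|\ell_{jk}|e^{k^2/(2n)}\le\sum_{k\ge1}\frac{2t_j^2}{k^2}e^{\pi t_j}\le4t_j^2e^{\pi t_j}.$$

For $j\ge1$ we have $t_j\le\sqrt2\,j\vartheta/13$, so $(1+4t_j^2)e^{\pi t_j}\le e^{(2+\pi)t_j}\le2^{j\vartheta}$. These $j$ contribute at most $8\zeta\sum_jj^{-2}\le14\zeta$. The terms with $j=0$ and $k\ge1$ contribute at most $8t_0^2e^{\pi t_0}\le\zeta$. ∎

Let $M=2\lceil C_0n\log n\rceil$ for a sufficiently large absolute constant $C_0$, and let $S=2nM\Gamma$. Call $\omega\in\Omega^M$ *feasible* if it places at most $M/2$ pigeons and $\sum_is_i\le S$.

**Lemma B.3 (Indistinguishable populations).** *There are mutually equivalent probability measures $\rho_1,\dots,\rho_M$ on feasible configurations such that pigeon $i$ is always placed under $\rho_i$.*

*Proof.* Write $\psi=\psi^+-\psi^-$ for its positive and negative parts. Define positive measures on $\Omega$ by
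$$\upsilon(j,k)=\frac{\zeta\,4^{-k}}{2(n+1)},\qquad\tau=\delta_\circ+\psi^-+\upsilon,\qquad\tau'=\psi^++\upsilon.$$
The measures $\tau$ and $\tau'$ are equivalent. Let $R_i$ be the product measure with $\tau'$ in coordinate $i$ and $\tau$ elsewhere. Every $R_i$ is equivalent to $\tau^{\otimes M}$. We will remove its infeasible part while preserving this equivalence.

*The infeasible part is small.* Assign cost $0$ to $\circ$ and cost $2+k^2/(2n)$ to $(j,k)$. Total cost at most $M$ implies feasibility. We have $\sum\upsilon(j,k)e^{k^2/(2n)}\le\zeta$. Since $\psi$ has total mass one, $\psi(0,0)\le1+15\zeta$. Lemma B.2 then gives
$$\int e^{\rm cost}\,d\tau\le1+16\zeta e^2\le2,\qquad\int e^{\rm cost}\,d\tau'\le e^2(1+31\zeta)\le10.$$
The infeasible mass of $R_i$ is therefore at most $5(2/e)^M$.

*Core configurations have enough mass.* Call $\omega$ *core* if it places pigeon $i$, places at most $n+1$ pigeons, and has levels $k$ summing to at most $n$. Its cost is at most $2(n+1)+n/2\le M$, so it is feasible. The term $\upsilon$ ensures that
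$$R_i(\omega)\ge(256(n+1))^{-(n+1)}4^{-n}.\tag{6}$$

*Every configuration reduces to the core.* We claim that the point mass at any $\omega$ placing pigeon $i$ is equivalent to a signed measure on the core with $\ell_1$ norm at most $(16Mn^2)^n$.

For $U\subseteq[M]\setminus\{i\}$, let $\omega^U$ be obtained by setting the pigeons outside $U\cup\{i\}$ to $\circ$. If $\Phi$ has degree at most $n$, each of its monomials involves at most $n$ pigeons. Möbius inversion gives
$$\Phi(\omega)=\sum_{V\subseteq[M]\setminus\{i\},\ |V|\le n}\ \sum_{U\subseteq V}(-1)^{|V\setminus U|}\Phi(\omega^U),$$
a sum of at most $(2M)^n$ terms.

In each term, fix the gate indices of the placed pigeons. Then $\Phi$ is a polynomial of degree at most $n$ in at most $n+1$ variables $t_{i'}=s_{i'}/\Gamma\in[0,n^2]$. Newton interpolation at the nodes $0,1,4,\dots,n^2$ gives
$$\Phi(t)=\sum_{|\mathbf k|\le n}\Phi[\mathbf k]\prod_{i'}\prod_{0\le l<k_{i'}}(t_{i'}-l^2).$$
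There are at most $4^n$ multi-indices $\mathbf k$, and each product has modulus at most $n^{2n}$. The divided difference $\Phi[\mathbf k]$ combines at most $2^n$ values at core configurations. Its coefficients have modulus at most one, because the nodes are distinct integers. Multiplying these bounds proves the claim.

*Repair.* Replace each infeasible atom of $R_i$ by the corresponding multiple of its signed measure on the core. This changes each core mass by at most $5(2/e)^M(16Mn^2)^n$. For large $C_0$, that is smaller than (6) for all $n\ge2$.

The resulting measures are nonnegative, mutually equivalent, and supported on feasible configurations that place the required pigeon. They have equal total mass, so normalizing gives the $\rho_i$. ∎

**Construction of the lower-bound MOMDP.** Put
$$\theta=\frac n{2em},\qquad p=\frac\zeta{2S},\qquad\phi_j=\frac\zeta{2y_j}.$$
Then $\phi_j\le1/2$, $\sum_j\phi_j\le1$ and $M(n+1)p\le1$.

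The actions are $\{0,1,\dots,M\}$, and the states form two layers. The first layer has a root, $S$ *slots* and a dummy state. Their initial probabilities are $\theta/2$ for the root, $\theta/(2S)$ for each slot, and $1-\theta$ for the dummy. The second layer has gates $(i,j)$ for $i\in[M]$ and $0\le j\le n$, a sink, and another dummy. The transitions are:

- At the root, action $0$ (*enter*) leads to each gate with probability $p$, and otherwise to the sink. Every other action (*leave*) leads to the sink.
- At a slot, action $i\ge1$ leads to gate $(i,j)$ with probability $\phi_j$, and otherwise to the sink. Action $0$ leads to the sink.
- The first dummy leads to the second dummy.
- Every second-layer state resets to $\nu_0$ under every action.

At a gate, action $h\in[M/2]$ is called *exiting through hole $h$*.

To define the rewards, choose unit vectors $u_0,\dots,u_n\in\mathbb R^{d-1}$ such that $u_j$ has last coordinate $\phi_j$ and
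$$\langle u_j,u_{j'}\rangle\le1-2\kappa\quad(j\ne j'),\qquad\text{where }\kappa=c\,n^{-\beta_d}\le1.\tag{7}$$
Such vectors can be taken of the form $u_j=\big(\sqrt{1-\phi_j^2}\,\tilde u_j,\ \phi_j\big)$:

- For $d=3$, take $\tilde u_j=1$ and use $|\phi_j-\phi_{j'}|\ge\zeta/(4n^3)$.
- For $d\ge4$, a volume argument gives $n+1$ points in the unit ball of $\mathbb R^{d-3}$ at mutual distance at least $(n+1)^{-1/(d-3)}$. Lift them to points $\tilde u_j$ on a hemisphere, and use $\|u_j-u_{j'}\|^2\ge\frac34\|\tilde u_j-\tilde u_{j'}\|^2$.

An instance assigns to each state-action pair a *payoff*, which is an affine function of $z\in\mathbb R^{d-1}$. There is a *pigeon instance* for each $i\in[M]$, and a *hole instance* for each $h\in[M/2]$ and $v\in\{\pm1\}^M$. All unlisted payoffs are zero.

| Instance | Decision | Payoff |
|---|---|---|
| Pigeon $i$ | any exit at gate $(i,j)$ | $f_j(z):=\langle u_j,z\rangle-1+\kappa$ |
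| Pigeon $i$ | action $i$ at a slot | $-\kappa z_{d-1}$ |
| Pigeon $i$ | leave at the root | $\kappa p$ |
| Hole $(h,v)$ | exit through $h$ at any gate $(i,j)$ | $v_iz_1-1$ |
| Hole $(h,v)$ | leave at the root | $-1$ |

Let $z^{(1)},\dots,z^{(d)}$ be the vertices of a regular simplex centered at the origin with inradius $2$. They have norm $2(d-1)$, so all payoffs there have modulus at most $2d$. For a payoff $f$, define the $k$th reward coordinate as
$$\frac12+\frac{\gamma f(z^{(k)})}{4d}\ \text{ in the first layer},\qquad\frac12+\frac{f(z^{(k)})}{4d}\ \text{ in the second}.$$

Let $\mathrm{reg}_z(\pi)$ be the regret in one undiscounted two-step episode with payoffs evaluated at $z$. For $z=\sum_kw_kz^{(k)}$,
$$\mathrm{Reg}_w(\pi)=\frac{\gamma\,\mathrm{reg}_z(\pi)}{4d(1-\gamma^2)}\ge\frac{\mathrm{reg}_z(\pi)}{12d(1-\gamma)}.\tag{8}$$
If $\|z\|\le1$, all coordinates of $w$ are positive. A policy that is optimal for such a $z$ is therefore a PF-policy.

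A feasible configuration generates a deterministic expert as follows:

1. Give the placed pigeons distinct holes, uniformly at random.
2. Independently, assign action $i$ to $s_i$ slots for each $i$, and action $0$ to the remaining slots, in a uniformly random arrangement.
3. If pigeon $i$ has configuration $(j,k)$, exit at gate $(i,j)$ through its hole.
4. Play action $0$ everywhere else.

In pigeon instance $i$, draw the $L$ experts independently using $\rho_i$. In every hole instance, use $\rho_1$.

*Proof of Theorem 3.2.*

**Step 1: every expert is a PF-policy.** In pigeon instance $i$, that pigeon has some configuration $(j,k)$. Take $z=u_j$. By (7), exiting pays $\kappa$ at gate $(i,j)$ and at most $-\kappa$ at the pigeon's other gates. All remaining gate payoffs vanish, so the expert's gate actions are optimal. Slot action $i$ has value $-\kappa\phi_j+\phi_j\kappa=0$, and all other slot actions also have value zero. Entering and leaving both have value $\kappa p$. Thus the expert is optimal for $z$.

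In hole instance $(h,v)$, take $z=(v_i,0,\dots,0)$ if pigeon $i$ holds hole $h$, and $z=0$ if no pigeon does. Every payoff is nonpositive and the expert collects zero. Again the expert is optimal.

**Step 2: up to $n$ informative samples reveal nothing.** Call a sample *informative* if its state is not a dummy. This has probability $\theta$ for every expert.

In one episode, an expert reaches gate $(i,j)$ with probability
$$\frac\theta2p+\frac\theta{2S}s_i\phi_j=\frac{\theta p}2\Big(1+\frac{s_i}{y_j}\Big).$$
The expert exits there with probability $\frac{\theta p}2o_{ij}$, and plays action $0$ there with probability $\frac{\theta p}2(1+s_i/y_j-o_{ij})$. The sink probability is affine in $(s_i)$, and the root probability is constant.

Fix a sequence of at most $n$ informative pairs. We claim that its probability, given the configuration, has degree at most $n$.

- Each gate, sink or root sample contributes one factor of degree at most one.
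- If the product of the exit factors is nonzero, all pigeons named in exit samples are placed. The probability that they receive the named holes then depends only on the sequence.
- Suppose the sequence names $t$ distinct slots, with $t_i$ of them assigned action $i$. An inconsistent assignment has probability zero. A consistent one has probability
$$\frac{(S-\sum_is_i)_{t_0}\prod_{i\ge1}(s_i)_{t_i}}{(S)_t},$$
where $(s)_t$ is the falling factorial. This has degree at most $t$.

This proves the claim. By Lemma B.3, the distribution of up to $n$ informative samples from a random expert is the same in all instances.

Let $E$ be the event that no expert supplies more than $n$ informative samples. If $n=m$, this is certain. Otherwise
$$\mathbb P[E^c]\le L\binom mn\theta^n\le L2^{-n}\le\tfrac12.$$
The positions of the informative samples are independent of the experts and the instance. Conditional on $E$, the whole dataset, and hence the algorithm's output, has the same distribution in every instance.

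**Step 3: every policy fails on average.** With probability $1/2$ choose a uniform pigeon instance, and otherwise a uniform hole instance. We show that every policy $\pi$ satisfies
$$\mathbb E_{\rm instance}\ \inf_z\mathrm{reg}_z(\pi)\ge\theta p\kappa/128.\tag{9}$$
The regret is the expected sum of the nonnegative optimality gaps of the two actions taken.

Suppose $\pi$ leaves at the root with probability above $1/2$. Then its regret is at least $\theta/4$ in every hole instance, which gives (9). We may therefore assume that it enters with probability at least $1/2$. It then reaches each gate with probability at least $\theta p/4$. Put
$$x_{ih}=\sum_j\pi(h\mid(i,j)),\qquad x_i=\sum_{h\in[M/2]}x_{ih},\qquad I=\{i:x_i>1/2\}.$$

*Case $|I|<3M/4$.* Consider a pigeon instance $i\notin I$. For any $z$, put $F=\sum_jf_j(z)_+$. Entering has gap $p(\kappa-F)_+$. At gate $(i,j)$, the policy does not exit with probability at least $1/2$, and then incurs gap $f_j(z)_+$. Thus
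$$\mathrm{reg}_z(\pi)\ge\frac{\theta p}4\Big((\kappa-F)_++\frac F2\Big)\ge\frac{\theta p\kappa}8.$$
These instances have prior probability at least $1/8$, which proves (9).

*Case $|I|\ge3M/4$.* In hole instance $(h,v)$, define
$$X_h^\pm=\sum_{i\in I:\ v_i=\pm1}\frac{x_{ih}}{x_i},\qquad X_h=X_h^++X_h^-.$$
For any $z$, one of the two signs has $v_iz_1\le0$. For pigeons of that sign, exiting through $h$ has gap at least one. Since $x_i>1/2$ on $I$,
$$\inf_z\mathrm{reg}_z(\pi)\ge\frac{\theta p}8\min\{X_h^+,X_h^-\}.$$
Every summand of $X_h$ is at most one, so $\mathbb E_v[X_h^+X_h^-]\ge(X_h^2-X_h)/4$. Using $\min\{a,a'\}\ge aa'/(a+a')$ gives
$$\mathbb E_v\min\{X_h^+,X_h^-\}\ge(X_h-1)/4,$$
which also holds when $X_h=0$. The average of $X_h$ over holes is $|I|/(M/2)\ge3/2$. Hence the average regret over hole instances is at least $\theta p/64$, which proves (9).

**Step 4: conclusion.** Combining Step 2 with (8) and (9), the expected gap under the prior is at least
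$$\frac12\cdot\frac{\theta p\kappa}{128}\cdot\frac1{12d(1-\gamma)}\ge\frac{c}{d(1-\gamma)\,m\,n^{1+\beta_d}\log^3n},$$
since $S=O(n^2\log^3n)$. Some fixed instance and fixed list of experts attain at least this average.

If $d\le3+\lceil\log n\rceil$, this proves the theorem. Otherwise use the construction with $d'=3+\lceil\log n\rceil$ objectives, and repeat one objective until there are $d$. Repetition changes neither the PF-policies nor the gap. Since $d'\le5\log n$ and $n^{\beta_{d'}}\le4$, the stated bound follows. ∎
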